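\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
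\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Extremes of Markov random fields beyond block graphs: forced limits and a phase transition for H\"usler--Reiss cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a block graph, a Markov random field whose cliques have H\"usler--Reiss tails is attracted to a H\"usler--Reiss distribution. On a general graph, matrix completion provides a natural candidate for the limit. We show that whether the field must be attracted to it depends on the strength of the tail dependence.

On every connected graph, a totally positive extremal graphical model with sufficiently strong dependence attracts all Markov fields that share its clique tails, given a polynomial rate on the cliques and a growth bound on the log-density. Joint regular variation is part of the conclusion.

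On every long cycle, in contrast, we construct a field that satisfies the same assumptions and has the same H\"usler--Reiss limit on each edge, but lies in no max-domain of attraction: its joint tail is log-periodic. For $n$ nodes this occurs near an edge variogram $\gamma_n\sim c_*/n$, where $c_*\approx166.17$ comes from the first complex zero of the error function. The H\"usler--Reiss exponent measure is the only Markov extension of its edge margins when the variogram is small, and it is not the only one for any variogram above $\gamma_n$.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords ---}} Markov random field; extremal graphical model; non-decomposable graph; regular variation; H\"usler--Reiss distribution; total positivity; phase transition}

\section{Introduction}

Graphs enter extreme value analysis in two ways. One can start from a Markov random field and derive its tail from the tails of its cliques. Or one can impose conditional independence on the limit directly, which leads to the extremal graphical models of \citet{engelke2020graphical}. Limit theorems of the first kind explain why models of the second kind should describe data.

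Such theorems were obtained for Markov chains by \citet{smith1992} and \citet{perfekt1994}, for trees by \citet{segers2020} and for block graphs by \citet{asenova2023}. The last paper shows in particular that H\"usler--Reiss limits on the blocks produce a H\"usler--Reiss limit for the field, and that this limit is an extremal graphical model on the same graph. It closes by asking what happens on more general graphs, and what this means for parametric families. \citet{casey2023} study conditional extremes on decomposable graphs. \citet{hitz2016} relate asymptotic conditional independence to factorizations of a limiting joint density. The recent constructions of \citet{papastathopoulos2026} and \citet{mourahib2026} also focus on block graphs and decomposable graphs. The lack of limit theory beyond simple graph structures is pointed out in the survey by \citet{engelke2024}.

Statistical practice, meanwhile, uses general graphs. \citet{hentschel2025} prove that the entries of a variogram matrix on the edges of any connected graph have a unique completion whose precision matrix vanishes off the graph. The estimator of \citet{rottger2023} under total positivity may also return a non-decomposable graph. It is natural to expect that the completion plays the same role as the path sums of \citet{asenova2023}, that is, that it attracts the Markov fields with the given clique tails. We show that this is true for strong positive dependence and false in general.

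Our first result, Theorem~\ref{thm:main}, is nonparametric and holds on every connected graph. Consider a totally positive extremal graphical model under which an extreme at one node makes all nodes extreme with probability close to one. A Markov field whose clique tails converge to those of the model at a polynomial rate then converges to the model jointly, in total variation and again at a polynomial rate. Apart from the Markov property, the only assumption on the joint law is a positive continuous density whose logarithm does not grow too fast. For H\"usler--Reiss cliques the limit is the matrix completion, and path sums are replaced by effective resistances (Corollary~\ref{cor:hr}).

Our second result, Theorem~\ref{thm:hopf}, shows that a restriction on the strength of dependence is necessary, even for the simplest H\"usler--Reiss model on a non-decomposable graph. On a long cycle with equal edge parameters there is a Markov field whose edge tails converge faster than any power of the threshold, while its joint tail oscillates forever. Theorem~\ref{thm:phase} describes the underlying phase transition. The exponent measure is determined by its edge margins among Markov measures when the edge variogram is small, and it is not when the variogram exceeds $\gamma_n\sim c_*/n$.

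The difficulty is that on a non-decomposable graph there is no formula for a Markov density in terms of its clique margins. For probability measures, an entropy argument still shows that the margins determine the density \citep{csiszar1975}. An exponent measure has infinite mass, however, and the mass near any threshold is comparable to all the mass above it. Boundary terms are therefore never negligible. In Theorem~\ref{thm:main} we control them by combining the lattice operations of total positivity with the hole-filling device of \citet{widman1971}. On a cycle they can instead amplify a perturbation from one level to the next. We detect this through an explicit transfer operator. The passage to the nonlinear problem uses two known ideas: Hopf bifurcation by topological degree, as in \citet{alexander1978}, and approximate solutions of high order, as in \citet{grenier2000}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:general} treats general graphs and Section~\ref{sec:hr} the H\"usler--Reiss family. Section~\ref{sec:concl} lists what remains open. The proofs are in Appendices~\ref{app:general} and~\ref{app:hr}.

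\section{Preliminaries}\label{sec:prelim}

\subsection{Graphs and Markov random fields}

Let $\G=(V,E)$ be a connected graph with $d=|V|\ge3$ nodes and set of maximal cliques $\mathcal{C}$. A random vector $X$ in $(0,\infty)^V$ is a Markov random field on $\G$ if it has the global Markov property. Operations on vectors and inequalities between them are component-wise, $\one=(1,\dots,1)$, and $\ind$ denotes an indicator.

Let $\A$ be the class of functions of the form $f(x)=\sum_{C\in\mathcal{C}}f_C(x_C)$ on a given product set. By the Hammersley--Clifford theorem, a positive continuous density on a product set is Markov if and only if its logarithm is in $\A$ \citep[Theorem~3.9]{lauritzen1996}. By M\"obius inversion, as in the proof of that theorem, there are integers $c_S$, depending only on $\G$, such that for every $f\in\A$ and every base point $o$,
\begin{equation}\label{eq:mobius}
f(x)=\sum_S c_S\,f(x_S,o_{V\setminus S}),
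\end{equation}
where $S$ runs over the subsets of cliques.

\subsection{Exponent measures and domains of attraction}

We work on the logarithmic scale and write $\pi$ for the law of $\ln X$. For $h\in\R$, put
\[
U_h=\{x\in\R^V:\max_v x_v>h\},\qquad I_h=\{x\in\R^V:\min_v x_v>h\}.
\]
The margin of a measure $\nu$ on $C\subseteq V$ is $\nu_C$. For two measures on $\R^C$, let $\|\nu-\nu'\|_h$ be the total variation of their difference on $\{\max_{v\in C}x_v>h\}$.

In this paper, an \emph{exponent measure} is a measure $\mu$ on $\R^V$ with a positive continuous density $\lambda$ such that $\lambda(x+h\one)=e^{-h}\lambda(x)$ and $\mu(x_v>0)=1$ for all $v$. It defines the max-stable distribution
\[
G(t)=\exp\{-\mu(x\not\le\ln t)\},\qquad t\in(0,\infty)^V.
\]
Its normalized restriction to $U_0$ is the law of $\ln Y$, where $Y$ is the associated multivariate Pareto vector. If $e^h\|\pi-\mu\|_h\to0$ as $h\to\infty$, then $X$ is in the max-domain of attraction of $G$, and the law of $X/t$ given $\max_vX_v>t$ converges in total variation to that of $Y$; see \citet{resnick1987} for background.

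We call $\mu$ an \emph{extremal graphical model} on $\G$ if $\ln\lambda\in\A$. By homogeneity and the Hammersley--Clifford theorem, this agrees with the definition of \citet{engelke2020graphical}. We call $\mu$ \emph{totally positive} if
\begin{equation}\label{eq:mtp}
\lambda(x)\lambda(z)\le\lambda(x\wedge z)\lambda(x\vee z),\qquad x,z\in\R^V.
\end{equation}
This is the $\mathrm{EMTP}_2$ property of \citet{rottger2023}.

\section{Tails of Markov random fields on connected graphs}\label{sec:general}

\subsection{Set-up}

The first assumption concerns the candidate limit and the second one the field. In both, $A$ and $\delta$ are positive constants.

\begin{assum}\label{ass:limit}
The exponent measure $\mu$ is a totally positive extremal graphical model on $\G$. Moreover, $|\ln\lambda(x)|\le A(1+|x|)^A$ for all $x$, and $\mu(U_0\setminus I_{-s})\le Ae^{-\delta s}$ for all $s\ge0$.
\end{assum}

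\begin{assum}\label{ass:field}
The vector $X$ is a Markov random field on $\G$, and the law $\pi$ of $\ln X$ has the following properties.
\begin{enumerate}
\item[(i)] For every clique $C$ and all $h\ge0$, we have $\|\pi_C-\mu_C\|_h\le Ae^{-(1+\delta)h}$.
\item[(ii)] On some orthant $[h_0,\infty)^V$, the law $\pi$ has a positive continuous density $p$ with $|\ln p(x)|\le A(1+|x|)^A$.
\end{enumerate}
\end{assum}

Part~(i) says that each clique tail at threshold $t=e^h$ has relative error $O(t^{-\delta})$. Part~(ii) assumes no convergence, and not even that $p/\lambda$ is bounded along the diagonal. The field itself need not be totally positive.

\begin{example}
Under Assumption~\ref{ass:limit}, part~(i) holds, with other constants, if each $X_C$ is max-stable with exponent measure $\mu_C$. Indeed, write $\ln X_C$ as the maximum of a Poisson process with intensity $\mu_C$. Up to an exponentially small relative error, an exceedance of $h$ is caused by a single point with all coordinates above $h/2$, while all other points stay below $h/2$.\hfill$\diamondsuit$
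\end{example}

We measure the strength of dependence by
\[
q(\mu)=\mu(I_0)/\mu(U_0)=\P\bigl(\min_vY_v>1\bigr),
\]
the limiting probability that all variables are extreme given that at least one is.

\subsection{Main result}

\begin{thm}[Clique tails force the joint tail]\label{thm:main}
Let $\G$ be any connected graph. Let $\mu$ satisfy Assumption~\ref{ass:limit} and
\begin{equation}\label{eq:strong}
q(\mu)\ge1-2^{-d-5}.
\end{equation}
For every field $X$ satisfying Assumption~\ref{ass:field} there is $\delta'>0$ such that
\[
\|\pi-\mu\|_h=O\bigl(e^{-(1+\delta')h}\bigr),\qquad h\to\infty.
\]
In particular, $X$ is in the max-domain of attraction of $G$, and the law of $X/t$ given $\max_vX_v>t$ converges in total variation to the extremal graphical model $Y$, at rate $t^{-\delta'}$.
\end{thm}

Condition~\eqref{eq:strong} involves neither the field, nor the constants $A$ and $\delta$, nor the edges of the graph. We have not tried to optimize it. Theorem~\ref{thm:hopf} shows that it cannot be dropped.

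\subsection{Uniqueness of the Markov extension}

Limit points of the rescaled laws $e^h\pi(\,\cdot+h\one)$ need not be homogeneous. The uniqueness statement that corresponds to Theorem~\ref{thm:main} therefore concerns a class larger than that of exponent measures. Put $\rho(t)=e^t-1-t$.

\begin{definition}[Markov extension]\label{def:ext}
A Markov extension of the clique margins of an extremal graphical model $\mu$ is a measure $\nu=e^f\mu$, with $f=\sum_Cf_C\in\A$, such that:
\begin{enumerate}
\item[(M1)] $\nu_C=\mu_C$ for every clique $C$;
\item[(M2)] every $f_C$ is $\mu_C$-integrable on $\{\max_{v\in C}x_v>h\}$, for all $h$;
\item[(M3)] $\int_{U_h}\rho(f)\,\diff\mu=O(e^{-h})$ as $h\to-\infty$.
\end{enumerate}
\end{definition}

Condition~(M3) bounds the relative entropy per unit of mass.

\begin{prop}[Uniqueness]\label{prop:unique}
Under Assumption~\ref{ass:limit} and condition~\eqref{eq:strong}, the only Markov extension of the clique margins of $\mu$ is $\mu$ itself. In particular, no other extremal graphical model on $\G$ with a polynomially bounded log-density has the same clique margins.
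\end{prop}

\section{Cliques with H\"usler--Reiss limits}\label{sec:hr}

\subsection{Matrix completion and effective resistances}

Let $\Theta$ be a positive semi-definite matrix whose kernel is spanned by $\one$. The H\"usler--Reiss exponent measure \citep{husler1989} with precision matrix $\Theta$ has density proportional to $\exp(-\frac12x^\top\Theta x-b^\top x)$, where $b$ is determined by the univariate margins. Its variogram is $\Gamma_{vw}=\Theta^+_{vv}+\Theta^+_{ww}-2\Theta^+_{vw}$, with $\Theta^+$ the pseudo-inverse. In the notation of \citet{asenova2023}, $\Gamma_{vw}=4\delta^2_{vw}$.

The measure is an extremal graphical model on $\G$ when $\Theta_{vw}=0$ for all distinct non-adjacent $v,w$. In that case $\Gamma$ is the unique completion of $(\Gamma_e,e\in E)$ with this property \citep[Section~4.2]{hentschel2025}. The measure is totally positive if and only if $\Theta$ is a weighted graph Laplacian \citep[Theorem~3.4]{rottger2023}. Then $\Gamma_{vw}$ is the effective resistance between $v$ and $w$. On a block graph, effective resistances add up along shortest paths.

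\begin{cor}\label{cor:hr}
Let $\mu$ be a totally positive H\"usler--Reiss extremal graphical model on a connected graph $\G$. Suppose that $\sum_e\Gamma_e^{1/2}\le2^{-d-5}$, the sum being over the edges of some spanning tree. Then every field satisfying Assumption~\ref{ass:field} is attracted to $\mu$. For each $u\in V$, the law of $(\ln(X_v/X_u),\,v\in V\setminus u)$ given $X_u>t$ converges to the normal law with means $-\Gamma_{uv}/2$ and covariances $(\Gamma_{uv}+\Gamma_{uw}-\Gamma_{vw})/2$.
\end{cor}

\begin{proof}
Assumption~\ref{ass:limit} is clear. At a point of $U_0\setminus I_0$, some edge of the tree has exactly one positive coordinate. For a given edge $e$, this event has measure $4\Phi(\Gamma_e^{1/2}/2)-2\le\Gamma_e^{1/2}$, with $\Phi$ the standard normal distribution function. As $\mu(U_0)\ge1$, condition~\eqref{eq:strong} holds and Theorem~\ref{thm:main} applies.
\end{proof}

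\subsection{Log-periodic tails on cycles}

From now on, $\G$ is the cycle with nodes $0,\dots,n-1$, read modulo $n$. Let $\mu^\gamma$ be the H\"usler--Reiss extremal graphical model with variogram $\gamma$ on every edge. Its density is proportional to
\begin{equation}\label{eq:cycle}
\exp\Bigl\{-\frac1{2r}\sum_j(x_{j+1}-x_j)^2-\frac1n\sum_jx_j\Bigr\},\qquad r=\frac{n\gamma}{n-1}.
\end{equation}
It satisfies Assumption~\ref{ass:limit} for every $\gamma>0$.

The error function has a zero at $\zeta=1.450616\ldots+1.880943\ldots i$ \citep[Section~7.13]{nist2010}. The proofs only use that $0<\Re\zeta<\Im\zeta$. Put
\[
c_*=\frac{8\,(\Im\zeta^2)^2}{|\Re\zeta^2|}=166.17\ldots
\]

\begin{thm}[H\"usler--Reiss edges without a joint limit]\label{thm:hopf}
There are an integer $n_0$ and numbers $\gamma_n>0$, with $n\gamma_n\to c_*$, such that the following holds. For every $n\ge n_0$, every neighbourhood of $\gamma_n$ contains a value $\gamma$ for which there is a Markov random field $X$ on the $n$-cycle with these properties:
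\begin{enumerate}
\item[(a)] for all adjacent nodes $v,w$, as $t\to\infty$, we have $t\,\P(X_v>t)\to1$, and the law of $\ln(X_w/t)$ given $X_v=t$ converges to $\mathcal{N}(-\gamma/2,\gamma)$;
\item[(b)] Assumption~\ref{ass:field} holds with $\mu=\mu^\gamma$, for every $\delta>0$;
\item[(c)] $X$ is not in the max-domain of attraction of any max-stable distribution.
\end{enumerate}
The law of $\ln X$ is the restriction of $e^f\mu^\gamma$ to an orthant. Here $e^f\mu^\gamma$ has exactly the edge margins of $\mu^\gamma$, and $h\mapsto f(\,\cdot+h\one)$ is periodic and not constant.
\end{thm}

Property~(a) is the tail hypothesis of \citet[Assumption~4.1]{asenova2023}. Their Proposition~4.4, on the max-domain of attraction, therefore does not extend to cycles, whatever parameter matrix is put in place of the path sums.

\begin{rmk}
The following heuristic explains the constant $c_*$; it is not used in the proofs. Multiply~\eqref{eq:cycle} by $1+\eps\sum_je^{\theta x_j}$. The relative change in the density of $x_0$ is
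\[
\eps\,e^{\theta x_0}\sum_je^{\theta(\theta-1)\Gamma_{0j}/2}\approx\eps\,n\,e^{\theta x_0}\int_0^1e^{zt(1-t)}\,\diff t,\qquad z=\tfrac12n\gamma\,\theta(\theta-1).
\]
The integral vanishes at $z=4\zeta^2$. One of the corresponding exponents $\theta$ has negative real part if $n\gamma<c_*$, is imaginary if $n\gamma=c_*$, and has positive real part if $n\gamma>c_*$. The perturbation, which the margins do not see, accordingly dies out, persists or grows with the level.
\end{rmk}

\subsection{A phase transition}

The field in Theorem~\ref{thm:hopf} arises at a bifurcation point. Non-uniqueness persists on the whole half-line beyond that point.

\begin{thm}[Phase transition]\label{thm:phase}
Let $n\ge n_0$, with $n_0$ and $\gamma_n$ as in Theorem~\ref{thm:hopf}.
\begin{enumerate}
\item[(a)] If $\gamma\le4^{-n-5}n^{-2}$, then $\mu^\gamma$ is the only Markov extension of its edge margins.
\item[(b)] For every $\gamma>\gamma_n$, these margins have a Markov extension $\nu\ne\mu^\gamma$.
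\end{enumerate}
\end{thm}

Since $\gamma_n\to0$, part~(b) applies to any given bivariate H\"usler--Reiss distribution once the cycle is long enough.

\begin{rmk}
Part~(b) also has a consequence for random fields. The measures $\nu^k=e^{-k}\nu(\,\cdot-k\one)$ have the edge margins of $\mu^\gamma$. Let $\pi^k$ be the restriction of $\nu^k$ to the orthant $I_{h_k}$ of mass one; necessarily $h_k\le0$. A point of $U_h\setminus I_0$ has an edge with $x_v>0$ and $x_v-x_w\ge h/n$. Hence the Markov laws $\pi^k$ satisfy Assumption~\ref{ass:field}(i) with constants that do not depend on $k$. Nevertheless, $e^k\pi^k(\,\cdot+k\one)\to\nu$. For $\gamma>\gamma_n$, uniformly accurate edge tails thus do not make the matrix completion accurate, however high the threshold.
\end{rmk}

\section{Conclusion}\label{sec:concl}

On block graphs, the tail of a Markov field is assembled from its clique tails whatever their parameters. On general graphs the parameters matter. Strong, totally positive dependence forces the field into the domain of attraction of the extremal graphical model. On a long cycle with H\"usler--Reiss edges, the joint tail need not converge at all.

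Several questions remain. The two ranges in Theorem~\ref{thm:phase} are far apart, and we have not shown that a single critical value separates uniqueness from non-uniqueness. We do not know whether $n_0$ can be taken equal to four, nor whether a single non-convergent field exists for every $\gamma>\gamma_n$. Total positivity is essential to our proof of Theorem~\ref{thm:main}, but perhaps not to the result. Finally, the extensions we construct are not homogeneous. Outside the range of Proposition~\ref{prop:unique}, we leave open whether the matrix completion is the only extremal graphical model with its clique margins.

\begin{thebibliography}{99}\small

\bibitem[Alexander and Yorke(1978)]{alexander1978}
J.~C. Alexander and J.~A. Yorke. Global bifurcations of periodic orbits. \emph{American Journal of Mathematics}, 100:263--292, 1978.

\bibitem[Asenova and Segers(2023)]{asenova2023}
S.~Asenova and J.~Segers. Extremes of Markov random fields on block graphs: max-stable limits and structured H\"usler--Reiss distributions. \emph{Extremes}, 26:433--468, 2023. arXiv:2112.04847.

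\bibitem[Casey and Papastathopoulos(2023)]{casey2023}
A.~Casey and I.~Papastathopoulos. Decomposable tail graphical models. Preprint, 2023.

\bibitem[Csisz\'ar(1975)]{csiszar1975}
I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{The Annals of Probability}, 3:146--158, 1975.

\bibitem[Engelke and Hitz(2020)]{engelke2020graphical}
S.~Engelke and A.~S. Hitz. Graphical models for extremes. \emph{Journal of the Royal Statistical Society, Series B}, 82:871--932, 2020.

\bibitem[Engelke et~al.(2024)]{engelke2024}
S.~Engelke, M.~Hentschel, M.~Lalancette, and F.~R\"ottger. Graphical models for multivariate extremes. arXiv:2402.02187, 2024.

\bibitem[Grenier(2000)]{grenier2000}
E.~Grenier. On the nonlinear instability of Euler and Prandtl equations. \emph{Communications on Pure and Applied Mathematics}, 53:1067--1091, 2000.

\bibitem[Hentschel et~al.(2025)]{hentschel2025}
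M.~Hentschel, S.~Engelke, and J.~Segers. Statistical inference for H\"usler--Reiss graphical models through matrix completions. \emph{Journal of the American Statistical Association}, 120, 2025. arXiv:2210.14292.

\bibitem[Hitz and Evans(2016)]{hitz2016}
A.~Hitz and R.~Evans. One-component regular variation and graphical modeling of extremes. \emph{Journal of Applied Probability}, 53:733--746, 2016.

\bibitem[H\"usler and Reiss(1989)]{husler1989}
J.~H\"usler and R.-D. Reiss. Maxima of normal random vectors: between independence and complete dependence. \emph{Statistics \& Probability Letters}, 7:283--286, 1989.

\bibitem[Lauritzen(1996)]{lauritzen1996}
S.~L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem[Mourahib et~al.(2026)]{mourahib2026}
A.~Mourahib, S.~Engelke, and J.~Segers. Not everything breaks at once: graphical models for multivariate tails with multiple extreme directions. arXiv:2612.36942, 2026.

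\bibitem[Nelson(1973)]{nelson1973}
E.~Nelson. The free Markoff field. \emph{Journal of Functional Analysis}, 12:211--227, 1973.

\bibitem[Olver et~al.(2010)]{nist2010}
F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem[Papastathopoulos and Wadsworth(2026)]{papastathopoulos2026}
I.~Papastathopoulos and J.~L. Wadsworth. Geometric extremal graphical models and coefficients of extremal dependence on block graphs. arXiv:2601.00239, 2026.

\bibitem[Perfekt(1994)]{perfekt1994}
R.~Perfekt. Extremal behaviour of stationary Markov chains with applications. \emph{The Annals of Applied Probability}, 4:529--548, 1994.

\bibitem[Resnick(1987)]{resnick1987}
S.~I. Resnick. \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.

\bibitem[R\"ottger et~al.(2023)]{rottger2023}
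F.~R\"ottger, S.~Engelke, and P.~Zwiernik. Total positivity in multivariate extremes. \emph{The Annals of Statistics}, 51:962--1004, 2023. arXiv:2112.14727.

\bibitem[Segers(2020)]{segers2020}
J.~Segers. One- versus multi-component regular variation and extremes of Markov trees. \emph{Advances in Applied Probability}, 52:855--878, 2020.

\bibitem[Smith(1992)]{smith1992}
R.~L. Smith. The extremal index for a Markov chain. \emph{Journal of Applied Probability}, 29:37--45, 1992.

\bibitem[Widman(1971)]{widman1971}
K.-O. Widman. H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Mathematica}, 5:299--308, 1971.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:general}}\label{app:general}

Throughout the appendices, $K$ and $c$ denote positive constants that may change from line to line. We put $\psi(t)=\min(t^2,|t|)$ and note that $\psi\le3\rho$.

\subsection{Decay of the relative entropy above a level}

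Let $\mu$ be totally positive and satisfy~\eqref{eq:strong}. Let $\Omega$ be $\R^V$ or an orthant $[h_0,\infty)^V$. Given a measurable function $f:\Omega\to\R$, define the measures $\nu=e^f\mu$ and $\En=\rho(f)\mu$, both carried by $\Omega$. Since $(e^{t/2}-1)^2\le\rho(t)$ and $(e^{t/2}+1)^2\le2(e^t+1)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:pinsker}
|\nu-\mu|(S)^2\le2\,(\nu+\mu)(S)\,\En(S),\qquad S\subseteq\Omega.
\end{equation}
Total positivity is used only through the inequality
\begin{equation}\label{eq:swap}
\iint H(x\wedge z,x\vee z)\,\mu(\diff x)\mu(\diff z)\le2^d\iint H(x,z)\,\mu(\diff x)\mu(\diff z),\qquad H\ge0.
\end{equation}
To prove it, split the left-hand side according to the set $\{v:x_v>z_v\}$. On each of the $2^d$ pieces, the map $(x,z)\mapsto(x\wedge z,x\vee z)$ is a permutation of coordinates, and \eqref{eq:mtp} applies.

Write $q=q(\mu)$ and define $\ell>0$ by $e^{-\ell}=q^2$. Let $B_h=(h,h+\ell]^V$. Fix a node $u$ and put
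\[
g_z(x)=f(x)-f(x\wedge z)+f(z)\,\ind(x_u>z_u),\qquad x,z\in\Omega.
\]
If $f\in\A$, then $g_z\in\A$, because $x\mapsto x\wedge z$ acts on each coordinate separately. The integral of $g_z$ is then a function of the clique margins alone.

\begin{lem}\label{lem:hole}
There is $\kappa<1$, depending only on $d$, with the following property. Let $h$ be such that $B_h\subseteq\Omega$, $\En(U_h)<\infty$ and
\begin{equation}\label{eq:layer}
\nu(U_h\setminus I_{h+\ell})\le d\,\mu(U_h\setminus I_{h+\ell}).
\end{equation}
Suppose that for almost every $z\in B_h$, the function $(e^f-1)g_z$ is $\mu$-integrable on $\Omega$, with integral at most $J\ge0$. Then
\[
\En(U_{h+\ell})\le\kappa\,e^{-\ell}\,\En(U_h)+J.
\]
\end{lem}

\begin{proof}
Put $\beta=\mu(B_h)$. By homogeneity,
\begin{gather*}
\beta\ge\mu(I_h)-\mu(U_{h+\ell})=(1-q)\,\mu(I_h),\\
\mu(I_h\setminus I_{h+\ell})=(1-q^2)\,\mu(I_h)\le2\beta,\qquad
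\mu(U_h\setminus I_{h+\ell})=(1-q^3)\,\mu(U_h)\le3\beta/q.
\end{gather*}
Together with~\eqref{eq:layer}, this gives $(\nu+\mu)(U_h\setminus I_{h+\ell})\le5d\beta$.

Fix $z\in B_h$. Let $N_z$ be the set of $x\in\Omega$ for which neither $x\le z$ nor $x>z$, and let $S_z=N_z\cap\{x_u>z_u\}$. On $\{x\le z\}$ we have $g_z=0$. On $\{x>z\}$ we have $g_z=f$ and thus $(e^f-1)g_z\ge\rho(f)$. On $N_z$, the convexity of $\rho$ yields
\[
(e^{f(x)}-1)g_z(x)\ge\rho(f(x))-\rho(f(x\wedge z))+f(z)(e^{f(x)}-1)\,\ind(x\in S_z).
\]
Since $S_z\subseteq U_h\setminus I_{h+\ell}$, inequality~\eqref{eq:pinsker} shows that $|\nu-\mu|(S_z)$ is bounded both by $5d\beta$ and by $\{10d\beta\,\En(S_z)\}^{1/2}$. Consequently,
\[
|f(z)|\,|\nu-\mu|(S_z)\le\tfrac12\En(S_z)+5d\beta\,\psi(f(z))\le\tfrac12\En(S_z)+15d\beta\,\rho(f(z)).
\]
Integrate over $x$ and use $U_{h+\ell}\subseteq\{x\not\le z\}$ to find
\begin{equation}\label{eq:fixedz}
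\tfrac12\En(U_{h+\ell})\le J+\int_{N_z}\rho(f(x\wedge z))\,\mu(\diff x)+15d\beta\,\rho(f(z)).
\end{equation}

Now average over $z\in B_h$ with respect to $\mu/\beta$. Let $D=\En(U_h\setminus U_{h+\ell})$. If $z\in B_h$ and $x\in N_z$, then $x\wedge z\in\Omega\cap U_h\setminus U_{h+\ell}$ and $x\vee z\in I_h\setminus I_{h+\ell}$. By~\eqref{eq:swap}, the integral in~\eqref{eq:fixedz} has average at most $2^{d+1}D$. The last term has average $15d\,\En(B_h)\le15dD$. With $M=2^{d+2}+30d$, we obtain
\[
\En(U_{h+\ell})\le2J+M\{\En(U_h)-\En(U_{h+\ell})\},
\]
and so $\En(U_{h+\ell})\le\frac{M}{M+1}\En(U_h)+J$. For $d\ge3$ we have $M+1<2^{d+4}$, whence $\frac M{M+1}<1-2^{-d-4}\le q^2=e^{-\ell}$.
\end{proof}

To check~\eqref{eq:layer}, fix a spanning tree of $\G$. If $x\in U_h\setminus I_{h+\ell}$, then one of its $d-1$ edges $\{v,w\}$ satisfies
\begin{equation}\label{eq:edge}
\max(x_v,x_w)>h\quad\text{and}\quad\min(x_v,x_w)\le h+\ell.
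\end{equation}
Indeed, either some edge of the tree crosses the level $h+\ell$, or $x\le(h+\ell)\one$ and any edge at a node above $h$ will do. Conversely, each event~\eqref{eq:edge} is contained in $U_h\setminus I_{h+\ell}$. Hence \eqref{eq:layer} holds for all $h$ if $\nu$ has the clique margins of $\mu$. It holds for all large $h$ if $\nu\le\pi$ and Assumption~\ref{ass:field}(i) is satisfied.

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume $h_0\ge0$. Take $\Omega=[h_0,\infty)^V$ and $f=\ln(p/\lambda)$, so that $\nu$ is the restriction of $\pi$ to $\Omega$. Conditioning on a product set preserves the pairwise Markov property, so $f\in\A$ by the Hammersley--Clifford theorem. As $f$ is polynomially bounded, $\En(\Omega)$ is finite.

\paragraph{\mdseries\itshape Mass outside the orthant.}
We claim that for all nodes $v,w$,
\begin{equation}\label{eq:drop}
\pi(x_v>h,\ x_w\le h-s)\le Ke^{-h-cs},\qquad0\le s\le h.
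\end{equation}
For adjacent nodes, the two assumptions give this with $c=\delta$. In general, use induction on the distance. Let $w'$ be a neighbour of $w$ that is closer to $v$, and choose $\eps\in(0,1)$ with $\eps<\delta(1-\eps)$. The left-hand side of~\eqref{eq:drop} is at most
\[
\pi(x_v>h,\ x_{w'}\le h-\eps s)+\pi(x_{w'}>h-\eps s,\ x_w\le h-s)
\le Ke^{-h-c\eps s}+Ke^{-h+\eps s-\delta(1-\eps)s}.
\]
This proves the claim. Taking $s=h/2$, we find $\delta_1>0$ such that, for large $h$,
\begin{equation}\label{eq:outside}
(\pi+\mu)(U_h\setminus\Omega)\le Ke^{-(1+\delta_1)h},\qquad
\|\nu_C-(\mu|_\Omega)_C\|_h\le Ke^{-(1+\delta_1)h}.
\end{equation}

\paragraph{\mdseries\itshape The error term.}
Let $h$ be large and $z\in B_h$. The function $g_z$ vanishes outside $U_h$ and is bounded in absolute value by $K(1+\max_vx_v)^A$ on $\Omega$, uniformly in $h$ and $z$. Expand it by~\eqref{eq:mobius} with $o=h_0\one$. The term indexed by $S$ depends only on $x_S$, vanishes unless $\max_{v\in S}x_v>h$, and is bounded by $K(1+\max_{v\in S}x_v)^A$. By~\eqref{eq:outside},
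\[
\Bigl|\int_\Omega(e^f-1)g_z\,\diff\mu\Bigr|\le K\sum_{j\ge0}(h+j+2)^Ae^{-(1+\delta_1)(h+j)}\le Ke^{-(1+\delta_1/2)h}.
\]

\paragraph{\mdseries\itshape Iteration.}
Put $a(h)=e^h\En(U_h)$. Lemma~\ref{lem:hole} gives $a(h+\ell)\le\kappa\,a(h)+Ke^{-\delta_1h/2}$ for large $h$. Since $a$ is locally bounded, it decays exponentially. As $(\nu+\mu)(U_h)=O(e^{-h})$, the theorem follows from~\eqref{eq:pinsker} with $S=U_h\cap\Omega$ and from the first bound in~\eqref{eq:outside}.\qed

\subsection{Proof of Proposition~\ref{prop:unique}}

Take $\Omega=\R^V$. Apart from its indicator term, $g_z$ is the sum of the functions $f_C(x_C)-f_C(x_C\wedge z_C)$, each of which vanishes if $x_C\le z_C$. By~\eqref{eq:swap} and (M2),
\[
\int_{B_h}\int_{x_C\not\le z_C}|f_C(x_C\wedge z_C)|\,\mu(\diff x)\mu(\diff z)\le2^d\mu(I_h)\int_{\max_{v\in C}x_v>h}|f_C|\,\diff\mu_C<\infty.
\]
For almost every $z\in B_h$, each of these functions is thus $\mu_C$-integrable, and (M1) gives $\int(e^f-1)g_z\,\diff\mu=0$. Lemma~\ref{lem:hole} with $J=0$ shows that $a(h)=e^h\En(U_h)$ satisfies $a(h)\le\kappa^ka(h-k\ell)$ for all $k$. By (M3), $a$ vanishes, so $f=0$ almost everywhere.

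For the last assertion, let $\nu=e^f\mu$ be such an extremal graphical model. By~\eqref{eq:mobius}, the $f_C$ can be chosen polynomially bounded. Polynomials are $\mu$-integrable on $U_h$ by Assumption~\ref{ass:limit}, which gives (M2). Homogeneity gives (M3).\qed

\section{Proofs for Section~\ref{sec:hr}}\label{app:hr}

\subsection{Reduction to a transfer operator}

Put $m=n-1$. It is convenient to allow a change of scale. For $\sigma,\alpha>0$, let $\mu$ now denote the measure with density proportional to
\[
\exp\Bigl\{-\frac1{2\sigma^2}\sum_j(x_{j+1}-x_j)^2-\frac\alpha n\sum_jx_j\Bigr\}.
\]
The map $x\mapsto\alpha x$ turns $\mu$ into a multiple of $\mu^\gamma$, with $\gamma=\alpha^2\sigma^2m/n$. On edge $j$ we use the coordinates $u_j=(x_j+x_{j+1})/2$ and $y_j=x_{j+1}-x_j$. We normalize $\mu$ so that its edge margin is
\[
\mu_e(\diff u,\diff y)=e^{-\alpha u}\,\diff u\;\mathcal{N}_v(\diff y),\qquad v=\sigma^2m/n,
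\]
where $\mathcal{N}_v$ is the centred normal law with variance $v$.

A \emph{potential} is a function $\phi(u,y)$ that is even in $y$. Equivalently, it is a symmetric function $\phi[x,x']$ of the two endpoints of an edge. Write $\phi^{(j)}=\phi(u_j,y_j)$ and $\Sigma\phi=\sum_{j=0}^m\phi^{(j)}$. Let $\E_0$ be the conditional expectation given $(x_0,x_1)$ under $\mu$. By symmetry, $e^{\Sigma\phi}\mu$ has the same edge margins as $\mu$ if and only if
\begin{equation}\label{eq:margin}
\E_0\,e^{\Sigma\phi}=1.
\end{equation}
The linearization of this equation is $(I+\T)\phi=0$, where $\T\phi=\sum_{j=1}^m\E_0\phi^{(j)}$. By reflection symmetry, $\T\phi$ is again a potential.

Given $(x_0,x_1)$, the other coordinates have the representation
\begin{equation}\label{eq:bridge}
x_{1+k}=x_1-\frac km\,y_0-\frac{\alpha\sigma^2}{2n}\,k(m-k)+\sigma B_k,\qquad0\le k\le m,
\end{equation}
where $B$ is centred Gaussian with covariances $k(m-k')/m$ for $k\le k'$. In particular, for complex $\theta$, the operator $\T$ maps $e^{\theta u}g(y)$ to $e^{\theta u}\,T_\theta g(y)$, where
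\[
T_\theta g(y_0)=\sum_{j=1}^m\E_0\bigl[e^{\theta(u_j-u_0)}g(y_j)\bigr].
\]

Let $H^p$ be the space of even complex functions in $L^p(\mathcal{N}_v)$. The kernel of each summand of $T_\theta$ is the Gaussian transition kernel with correlation $-1/m$ and stationary law $\mathcal{N}_v$, multiplied by the exponential of an affine function of $(y_0,y_j)$. Hence $T_\theta$ is a Hilbert--Schmidt operator on $H^2$. The transition kernel itself maps $L^p$ into $L^{1+(p-1)m^2}$ for $p>1$ \citep{nelson1973}. By H\"older's inequality, $T_\theta$ therefore maps $H^p$ into $H^{2p}$, for $p\ge2$ and $m\ge3$.

Let $\B$ be the Banach space of complex $F\in C^2[0,1]$ with $F(\tau)=F(1-\tau)$. With $Q(t)=t(1-t)$, define on $\B$ the transfer operator
\[
L_zF(\tau)=\sum_{j=1}^me^{zQ(t_j)}F(t_j),\qquad t_j=\frac{j-\tau}m.
\]

\begin{lem}\label{lem:W}
Let $\theta\ne\alpha$ and
\begin{equation}\label{eq:z}
z=\tfrac12(n-2)\,\sigma^2\,\theta(\theta-\alpha).
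\end{equation}
Put $\vartheta=\alpha-\theta$, $c_0=\frac12\sigma^2(\vartheta^2-\alpha\vartheta/n)$ and
\[
Wg(\tau)=e^{c_0Q(\tau)}\int e^{\vartheta(\tau-1/2)y}g(y)\,\mathcal{N}_v(\diff y).
\]
Then $W:H^2\to\B$ is bounded and injective, and $WT_\theta=L_zW$. The images under $W$ of the functions $\cos(ay)$, $a\in\R$, span a dense subspace of $\B$.
\end{lem}

\begin{proof}
Boundedness is clear, and injectivity is the uniqueness theorem for Laplace transforms. The image of $\cos(ay)$ is a non-zero multiple of $W1(\tau)\cos\{av\vartheta(\tau-\frac12)\}$, where $W1$ has no zeros. Differentiating in $a$ at zero, we see that the closed span contains $W1$ times every even polynomial in $\tau-\frac12$. It is thus all of $\B$.

Put $x_j(\tau)=(1-\tau)x_j+\tau x_{j+1}$ and $e_j(\tau)=\exp\{\vartheta x_j(\tau)+c_0Q(\tau)\}$. By~\eqref{eq:bridge}, for $1\le j\le m$, the conditional law of $x_{n-j}(\tau)$ is normal, with mean and variance
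\[
x_0(t_j)-\frac{\alpha\sigma^2}{2n}\{m^2Q(t_j)-Q(\tau)\}\qquad\text{and}\qquad\sigma^2\{mQ(t_j)-Q(\tau)\}.
\]
Since $(m^2-1)/n=m-1=n-2$ and $\vartheta(\vartheta-\alpha)=\theta(\theta-\alpha)$, it follows that
\[
\E_0\,e_{n-j}(\tau)=e^{zQ(t_j)}e_0(t_j).
\]
For a function $S$ with $S(x+h\one)=e^{\alpha h}S(x)$, put $\langle S\rangle=\int_{0<u_j\le1}S\,\diff\mu$. This does not depend on $j$, because $S\mu$ is invariant under translations along $\one$. For $\phi=e^{\theta u}g(y)$, we have $Wg(\tau)=\langle e_0(\tau)\phi^{(0)}\rangle$. Rotating the cycle, we obtain
\[
WT_\theta g(\tau)=\sum_{j=1}^m\langle e_0(\tau)\phi^{(j)}\rangle=\sum_{j=1}^m\langle e_{n-j}(\tau)\phi^{(0)}\rangle=\sum_{j=1}^me^{zQ(t_j)}Wg(t_j).\qedhere
\]
\end{proof}

\subsection{The transfer operator of a long cycle}

For an integer $l\ge0$, put $z^{[l]}=l^2\Re z+il\Im z$. If \eqref{eq:z} sends $\theta=i$ to $z$, then it sends $\theta=il$ to $z^{[l]}$.

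\begin{lem}\label{lem:L}
There is a sequence $z_n$, converging to a point with negative real and imaginary parts, such that $2(\Im z_n)^2/|\Re z_n|\to c_*$ and the following holds for all large $n$.
\begin{enumerate}
\item[(a)] For $z$ near $z_n$ there are a non-zero bounded linear functional $\Lambda_z$ on $\B$ and a number $D_n(z)$, both holomorphic in $z$, such that
\[
\Lambda_z(I+L_z)F=D_n(z)F(0),\qquad F\in\B.
\]
The point $z_n$ is an isolated zero of $D_n$. If $(I+L_z)F=0$ and $F(0)=0$, then $F=0$.
\item[(b)] The operator $I+L_z$ is injective at $z=z_n^{[l]}$, for $l=0$ and for all $l\ge2$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $w=e^{zQ}$. In this proof, constants do not depend on $m$.

\emph{Bounded $z$.} Let $z$ range over a compact set. The derivative $(L_zF)'(\tau)=-m^{-1}\sum_j(wF)'(t_j)$ is a Riemann sum for $-\int_0^1(wF)'=0$. Hence both $(L_zF)'$ and $(L_zF)''$ are bounded by $\|(wF)''\|_\infty/m$. The operator $L_z^0F=L_zF-(L_zF)(0)$ thus has norm $O(1/m)$ on $\B$, and $R_z=(I+L_z^0)^{-1}=I+O(1/m)$ exists for large $m$.

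Let $\tilde F=(I+L_z)F$. Then $(I+L_z^0)F=\tilde F-\tilde F(0)+F(0)$, that is,
\[
F=R_z\{\tilde F-\tilde F(0)\}+F(0)\,R_z1.
\]
This proves the last assertion in~(a). Substituting the formula into $\tilde F(0)=F(0)+(L_zF)(0)$ gives the identity in~(a), with
\[
D_n(z)=1+(L_zR_z1)(0),\qquad\Lambda_z\tilde F=\tilde F(0)-\bigl(L_zR_z\{\tilde F-\tilde F(0)\}\bigr)(0).
\]
Note that $\Lambda_z1=1$, and that $I+L_z$ is injective whenever $D_n(z)\ne0$. Uniformly on compact sets,
\begin{equation}\label{eq:erf}
\frac{D_n(z)}m\longrightarrow D(z)=\int_0^1e^{zQ(t)}\,\diff t=e^{z/4}\,\frac{\sqrt\pi}{\sqrt z}\,\operatorname{erf}\Bigl(\frac{\sqrt z}2\Bigr).
\end{equation}

\emph{A sector.} Put $a=-\Re z$. We show that there is $a_0$ such that $I+L_z$ is injective and $D(z)\ne0$ whenever $m\ge a_0$, $a\ge a_0$ and $|\Im z|\le a/a_0$. Let $s(t)=\min(t,1-t)$, so that $s/2\le Q\le s$. Then
\begin{equation}\label{eq:wbounds}
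|w|\le e^{-as/2},\qquad|w'|\le2a\,e^{-as/2},\qquad\Re w(t)\ge e^{-at}-(K/a_0)\,e^{-as(t)/4}.
\end{equation}
The last bound gives $\Re D(z)>0$ if $a_0$ is large. Uniformly in $\tau$, we have
\[
\sum_{j=1}^me^{-as(t_j)/4}\le K(1+m/a),\qquad\sum_{j=1}^{m-1}e^{-as(j/m)/4}\le Km/a.
\]
Suppose $F=-L_zF$ and let $M=\|F'\|_\infty$. By symmetry, $|F(t)-F(0)|\le Ms(t)$. Differentiating the equation and using~\eqref{eq:wbounds} gives
\[
M\le K(1/m+1/a)\,\{a|F(0)|+M\}.
\]
Hence $M\le K(1+a/m)|F(0)|$ if $a_0$ is large. The equation at $\tau=0$ now yields
\[
|F(0)|\,\Bigl|1+\sum_{j=1}^mw(j/m)\Bigr|\le M\sum_{j=1}^{m-1}s(j/m)\,e^{-as(j/m)/2}\le\frac{KMm}{a^2}\le\frac Ka(1+m/a)\,|F(0)|.
\]
By~\eqref{eq:wbounds}, the real part of $1+\sum_jw(j/m)$ is at least $(c-K/a_0)(1+m/a)$. For large $a_0$ we conclude that $F(0)=0$, then $M=0$, and so $F=0$.

\emph{Choice of $z_n$.} By~\eqref{eq:erf}, $z_*=4\bar\zeta^2$ is a zero of $D$, and it has negative real and imaginary parts. For large $l$, the point $z_*^{[l]}$ lies in the sector. So there is a largest $l_*\ge1$ for which $z_\infty=z_*^{[l_*]}$ is a zero of $D$. We have $2(\Im z_\infty)^2/|\Re z_\infty|=c_*$, and $D(z_\infty^{[l]})\ne0$ for $l=0$ and all $l\ge2$. By Hurwitz's theorem, the functions $D_n$ have isolated zeros $z_n\to z_\infty$. There is $l_1$ such that $z_n^{[l]}$ lies in the sector for all $l>l_1$ and all large $n$. For the finitely many remaining $l\ne1$, relation~\eqref{eq:erf} gives $D_n(z_n^{[l]})\ne0$ for large $n$.
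\end{proof}

We define
\begin{equation}\label{eq:gamman}
\gamma_n=\frac{2(n-1)}{n(n-2)}\,\frac{(\Im z_n)^2}{|\Re z_n|},
\end{equation}
so that $n\gamma_n\to c_*$.

\subsection{Proof of Theorem~\ref{thm:hopf}}

We look for a solution of~\eqref{eq:margin} that has period $2\pi$ in $u$. For $\theta=i$, relation~\eqref{eq:z} reads $z=-\frac12(n-2)\sigma^2(1+i\alpha)$. We use it to parametrize $(\sigma,\alpha)$ by $z$ in a small closed disc $\mathbb{D}$ centred at $z_n$. The centre corresponds to $\gamma=\gamma_n$.

Put $\omega(y)=1+my^2$. For $p=1,2$, let $\X_p$ be the Banach space of real continuous potentials, $2\pi$-periodic in $u$, with finite norm $\|\phi\|_p=\sup|\phi|/\omega^p$. By~\eqref{eq:bridge}, given $y_0=y$, we can write
\[
y_j=-y/m+\xi_j/\sqrt m,\qquad1\le j\le m.
\]
Here $\xi$ is a non-degenerate Gaussian vector in the hyperplane $\sum_j\xi_j=0$, whose law depends on $z$ but not on $(x_0,x_1)$. Since $z_n$ converges, the means of the $\xi_j$ are bounded, and their variances are bounded away from zero and infinity, uniformly in $m$. We have
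\begin{equation}\label{eq:weight}
\omega(y_j)\le1+2\xi_j^2+2\omega(y)/m^2.
\end{equation}
In particular, $\T$ is bounded on $\X_p$.

\paragraph{\mdseries\itshape Step 1: for large $n$, the operator $I+\T$ is Fredholm of index zero on $\X_p$.}
In this step, constants do not depend on $m$. For $2\le j\le m-1$, the conditional law of $(x_j,x_{j+1})$ is a non-degenerate normal law. The operator $\phi\mapsto\sum_{j=2}^{m-1}\E_0\phi^{(j)}$ thus sends the unit ball to a locally equicontinuous set. Its product with an even, compactly supported cut-off in $y$ is compact. By~\eqref{eq:weight}, the remainder has norm at most $K/m$ if the cut-off equals one on a sufficiently long interval.

For the two adjacent edges, put
\[
\Pi\phi(x)=\E\,\phi[x,x+\xi_1/\sqrt m],\qquad P\phi[x_0,x_1]=\Pi\phi(x_0)+\Pi\phi(x_1).
\]
The expression for $\E_0\phi^{(1)}$ is that for $\Pi\phi(x_1)$, with $\xi_1$ shifted by $s=-y/\sqrt m$. As $|s|\le\omega^{1/2}/m$, the two differ by at most
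\[
K\|\phi\|_p(|s|+|s|^{2p})\le K\|\phi\|_p\,\omega^p/m.
\]
By reflection, the same holds for $\E_0\phi^{(m)}$ and $\Pi\phi(x_0)$. So $\T$ is the sum of $P$, a compact operator, and an operator of norm at most $K/m$.

Further, $\|P\|\le K$. The operator $P^2-P$ is compact, because $\Pi P\phi-\Pi\phi$ is a Gaussian convolution of the periodic function $\Pi\phi$. For $t\in[0,1]$, the operator $I-\frac t{1+t}P$ is therefore an inverse of $I+tP$ modulo compact operators. It follows that for large $m$, the operator $I+t\T$ is Fredholm for all $t\in[0,1]$. Its index is that of $I$.

Choose $n_0\ge20$ such that this conclusion and Lemma~\ref{lem:L} hold for $n\ge n_0$, and fix such an $n$. From here on, constants may depend on $n$.

\paragraph{\mdseries\itshape Step 2: the nonlinear term.}
Put $S_\phi=\sum_{j=1}^m\phi^{(j)}$ and $N(\phi)=\ln\E_0e^{S_\phi}-\T\phi$. Equation~\eqref{eq:margin} becomes $(I+\T)\phi+N(\phi)=0$.

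Let $\|\phi\|_1\le\eps$ with $\eps$ small, and let $\E_\phi$ be the expectation under the law of $\xi$ tilted by $e^{S_\phi}$. By~\eqref{eq:weight},
\[
|S_\phi|\le\|\phi\|_1\,(m+2|\xi|^2+2\omega/m).
\]
Hence $N(\phi)$ is continuous, by dominated convergence, and $\E_\phi\,e^{c|\xi|^2}\le Ke^{\eps\omega}$. The latter bound implies
\[
\E_\phi|\xi|^2\le K(1+\eps\omega),\qquad\E_\phi|\xi|^4\le K(1+\eps\omega)^2.
\]
The pointwise derivative of $N$ at $\phi$ in the direction $\chi$ is
\[
\E_\phi S_\chi-\E_0S_\chi=\int_0^1\operatorname{cov}_{t\phi}(S_\chi,S_\phi)\,\diff t.
\]
In absolute value, the left-hand side is at most $\|\chi\|_1(4\omega/m+K+K\eps\omega)$ and the right-hand side is at most $K\eps\|\chi\|_1\omega^2$. Use the first bound where $\omega>\eps^{-1/2}$ and the second one elsewhere. For $\phi,\phi'$ in the $\eps$-ball of $\X_1$, this gives
\begin{equation}\label{eq:lip}
\begin{aligned}
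\|N(\phi)-N(\phi')\|_1&\le(4/m+K\sqrt\eps)\,\|\phi-\phi'\|_1,\\
\|N(\phi)-N(\phi')\|_2&\le K\eps\,\|\phi-\phi'\|_1.
\end{aligned}
\end{equation}
The derivatives of the log-density of $\xi$ with respect to $\Re z$ and $\Im z$ are bounded by $K(1+|\xi|^2)$. Therefore $\T$ is continuous in $z$ in operator norm on both spaces, and $N(\phi)$ is continuous in $z$ as an element of $\X_1$.

\paragraph{\mdseries\itshape Step 3: an invertible linear problem.}
Let $W$ be the map of Lemma~\ref{lem:W} for $\theta=i$, and let $\hat\phi(y)$ be the Fourier coefficient of $e^{iu}$ in $\phi$. By the density statement in that lemma, there is $g_*(y)=\cos(ay)$ with $\Lambda_zWg_*\ne0$ at $z=z_n$. Define a real-linear operator on $\X_p\times\mathbb{C}$ by
\[
M_z(\phi,b)=\bigl((I+\T)\phi-2\Re(be^{iu})\,g_*,\ \ W\hat\phi(0)\bigr).
\]
By Step~1, it is Fredholm of index zero.

It is injective at $z=z_n$. To see this, suppose $M_z(\phi,b)=0$. For $l=0$ and $l\ge2$, the $l$-th Fourier coefficient of $\phi$ lies in the kernel of $I+T_{il}$, so it vanishes by Lemmas~\ref{lem:W} and~\ref{lem:L}(b). The function $F=W\hat\phi$ satisfies $(I+L_z)F=b\,Wg_*$ and $F(0)=0$. Applying $\Lambda_z$ gives $b=0$, and then $F=0$ by Lemma~\ref{lem:L}(a). Since $\phi$ is real, $\phi=0$.

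Shrink $\mathbb{D}$ so that, on $\mathbb{D}$, the inverses $M_z^{-1}$ exist and are uniformly bounded for $p=1,2$, the number $\Lambda_zWg_*$ is non-zero, and $D_n$ vanishes only at $z_n$.

Let $\chi\in\X_1$ and $M_z(\phi,b)=(\chi,0)$. Then $\|\phi\|_2+|b|\le K\|\chi\|_2$ and, by~\eqref{eq:weight},
\[
|\phi|\le|\chi|+2|b|+\|\phi\|_1(K+2\omega/m).
\]
Where $\omega$ exceeds a suitable constant, the last term is at most $\frac12\|\phi\|_1\omega$. Elsewhere, $|\phi|\le K\|\phi\|_2$. Hence
\begin{equation}\label{eq:twonorm}
\|\phi\|_1\le2\|\chi\|_1+K\|\chi\|_2.
\end{equation}

\paragraph{\mdseries\itshape Step 4: bifurcation.}
For small $\eta>0$, consider the map that sends $\phi$ to the first component of $M_z^{-1}(-N(\phi),\eta)$. It sends $0$ to an element of $\X_1$ of norm at most $K_1\eta$, say. By~\eqref{eq:lip} and~\eqref{eq:twonorm}, its Lipschitz constant on the ball of radius $2K_1\eta$ in $\X_1$ is at most $8/m+K\sqrt\eta\le\frac12$. By the contraction principle, there are $\phi_z$ and $b_z$, continuous in $z\in\mathbb{D}$, such that
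\[
(I+\T)\phi_z+N(\phi_z)=2\Re(b_ze^{iu})\,g_*,\qquad W\hat\phi_z(0)=\eta,\qquad\|\phi_z\|_1\le2K_1\eta.
\]
Take the coefficient of $e^{iu}$ and apply $\Lambda_zW$. Since $\|N(\phi_z)\|_2\le K\eta^2$, we obtain, uniformly on $\mathbb{D}$,
\[
\eta^{-1}\,b_z\,\Lambda_zWg_*=D_n(z)+O(\eta).
\]
For small $\eta$, the left-hand side thus has the same winding number along $\partial\mathbb{D}$ as $D_n$, and this number is positive. Hence $b_z=0$ for some $z\in\mathbb{D}$. For this $z$, the potential $\phi=\phi_z$ solves~\eqref{eq:margin}, and $\hat\phi\ne0$. As $\mathbb{D}$ can be taken arbitrarily small, $\gamma$ can be taken arbitrarily close to $\gamma_n$.

The function $\Sigma\phi$ is not invariant under all translations along $\one$. Otherwise, $\sum_je^{iu_j}\hat\phi(y_j)$ would vanish identically. Evaluating at $x=0$ and then at $x=(0,y,0,\dots,0)$ would give $\hat\phi=0$.

\paragraph{\mdseries\itshape Step 5: the field.}
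Put $f(x)=\Sigma\phi(x/\alpha)$ and $\nu=e^f\mu^\gamma$. Then $\nu$ has the edge margins of $\mu^\gamma$, and $h\mapsto f(\,\cdot+h\one)$ is non-constant with period $2\pi\alpha$. Choose $h_0$ such that $\nu(I_{h_0})=1$, and let the law $\pi$ of $\ln X$ be the restriction of $\nu$ to $[h_0,\infty)^V$. Its density factorizes over the edges, so $X$ is a Markov random field.

We have $|f(x)|\le K\eta\,(1+\sum_jy_j^2)$, which gives Assumption~\ref{ass:field}(ii). For small $\eta$, it also shows that under $\nu$ the conditional density of the increments given $x_v$ is at most $K\exp(-c\sum_jy_j^2)$. Hence
\[
\nu(x\notin I_{h_0}\mid x_v=h)\le Ke^{-ch^2},\qquad\|\pi-\nu\|_h\le Ke^{-ch^2},\qquad h\ge0.
\]
These bounds imply (a) and (b).

Suppose $X$ were in some max-domain of attraction. By (a) and convergence of types, $k\,\P(X\not\le kt)$ would converge as $k\to\infty$, for every $t\in(0,\infty)^V$. Along integers $k$ with $\ln k\to h$ modulo $2\pi\alpha$, this quantity tends to
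\[
\int_{x\not\le\ln t}e^{f(x+h\one)}\,\mu^\gamma(\diff x).
\]
As $t$ varies, these integrals determine $f(\,\cdot+h\one)$, which would therefore not depend on $h$. This contradiction proves~(c).\qed

\subsection{Proof of Theorem~\ref{thm:phase}}

Part~(a) follows from Proposition~\ref{prop:unique} and the bound on $q(\mu)$ in the proof of Corollary~\ref{cor:hr}.

For part~(b), fix $n\ge n_0$ and $\gamma>\gamma_n$, and take $\alpha=1$ and $\sigma^2=n\gamma/m$. We first construct an approximate solution $\tilde\phi$ of~\eqref{eq:margin} for which $\int\psi(\tilde\phi)\,\diff\mu_e$ is infinite. We then make it exact by adding a correction for which this integral is finite, so that the sum cannot vanish.

\paragraph{\mdseries\itshape Step 1: recovering a potential from its sum.}
Suppose that weights $\chi_{ab}$ on the edges of the complete graph on $n+1$ points sum to zero along every $n$-cycle. Reversing a segment of a cycle shows that $\chi_{ab}-\chi_{ac}=\chi_{a'b}-\chi_{a'c}$ for distinct $a,a',b,c$. Replacing the point $b$ of a cycle by the unused point $c$ then shows that this difference is zero. So the weights are constant, and hence zero. By linear algebra, we obtain:
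\begin{itemize}
\item[($*$)] For every potential $\chi$, the value $\chi[s_0,s_1]$ is a fixed linear combination of the values of $\Sigma\chi$ at the $n$-tuples formed from distinct variables among $s_0,\dots,s_n$.
\end{itemize}

We deduce that every potential $\chi\in L^2(\mu_e)$ satisfies
\begin{equation}\label{eq:coercive}
\int\psi(\chi)\,\diff\mu_e\le K\int\psi(\Sigma\chi)\,\diff\mu.
\end{equation}
Note that $\psi(s+t)\le4\psi(s)+4\psi(t)$. Apply $\psi$ to the identity in ($*$) and integrate over the cube $[k-a-1,k+a+1]^{n+1}$, for $k\in\mathbb{Z}$ and fixed $a>0$. On the corresponding cubes, the densities of $\mu$ and $\mu_e$ are comparable to $e^{-k}$. Summing over $k$ gives
\[
\int_{|y|\le a}\psi(\chi)\,\diff\mu_e\le K_a\int\psi(\Sigma\chi)\,\diff\mu.
\]
For the remaining part, let $S$ be the event that $|y_0|>a$ and $|y_j|\le|y_0|$ for all $j$. By~\eqref{eq:bridge}, if $a$ is large, $S$ has conditional probability at least $\frac12$ given any $(x_0,x_1)$ with $|y_0|>a$. Given any other edge $(x_j,x_{j+1})$, the event $S$ requires $|y_0+y_j/m|\ge a/2$. Its conditional probability is thus at most some $\eps_a$, with $\eps_a\to0$ as $a\to\infty$. Integrating the inequality $\psi(\chi^{(0)})\le K\psi(\Sigma\chi)+K\sum_{j\ge1}\psi(\chi^{(j)})$ over $S$ gives
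\[
\tfrac12\int_{|y|>a}\psi(\chi)\,\diff\mu_e\le K\int\psi(\Sigma\chi)\,\diff\mu+K\eps_a\int\psi(\chi)\,\diff\mu_e.
\]
The last integral is finite, and \eqref{eq:coercive} follows on taking $a$ large.

\paragraph{\mdseries\itshape Step 2: a growing mode.}
Call $\theta$ singular if $I+T_\theta$ is not invertible on $H^2$. Put $\kappa=(n-2)\sigma^2/2$. The equation $\kappa\,\theta(\theta-1)=z_n$ has the root
\[
\theta=\tfrac12-\bigl(\tfrac14+z_n/\kappa\bigr)^{1/2},
\]
with the principal square root. Its real part is less than $\frac12$. It is positive if and only if $(\Im z_n)^2<\kappa\,|\Re z_n|$, which by~\eqref{eq:gamman} is the condition $\gamma>\gamma_n$. This root is singular: by Lemmas~\ref{lem:W} and~\ref{lem:L}, the non-zero functional $\Lambda_{z_n}W$ annihilates the range of $I+T_\theta$.

We can therefore choose a singular $\theta$, possibly another one, with $\beta=\Re\theta\in(0,\frac12]$ and such that no singular value has real part in $[2\beta,\frac12]$. It suffices to take $\beta$ larger than half the supremum of the real parts occurring in $(0,\frac12]$. Let $k_*\ge1$ be the largest integer with $k_*\beta\le\frac12$.

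Let $H^*=\bigcap_{p<\infty}H^p$. Since the operators $T_{\theta'}$ map $H^p$ into $H^{2p}$, any $g\in H^2$ with $(I+T_{\theta'})g\in H^*$ belongs to $H^*$. By the Fredholm alternative, the kernel of $I+T_\theta$ thus contains some $g\ne0$ in $H^*$. We take $g$ real if $\theta$ is real, and put $\phi_1=\Re\{e^{\theta u}g(y)\}$.

\paragraph{\mdseries\itshape Step 3: an approximate solution.}
Let $\mathcal{P}_k$ be the space of real potentials of the form
\[
\sum_{j=0}^ke^{\{j\theta+(k-j)\bar\theta\}u}g_j(y),\qquad g_j\in H^*.
\]
By the choice of $\theta$, the operator $I+\T$ maps $\mathcal{P}_k$ onto itself for $2\le k\le k_*$.

We define $\phi_k\in\mathcal{P}_k$ recursively. Let $S_k$ be the coefficient of $t^k$ in $\exp(\sum_jt^j\,\Sigma\phi_j)$. It is the sum of $\Sigma\phi_k$ and a polynomial in $\Sigma\phi_1,\dots,\Sigma\phi_{k-1}$. By H\"older's inequality and reflection symmetry, $\E_0$ maps this polynomial into $\mathcal{P}_k$. Since $\E_0\Sigma\phi_k=(I+\T)\phi_k$, we can arrange that $\E_0S_k=0$ for $1\le k\le k_*$.

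Choose $\bar g\ge1$ in $H^*$ such that $Z=e^{\beta u}\bar g(y)$ satisfies $|\phi_k|\le Z^k$ for all $k\le k_*$. For a small $\eta\in(0,\frac12]$, put
\[
\tilde\phi=\ind(Z\le\eta)\sum_{k=1}^{k_*}\phi_k,\qquad R=\E_0\,e^{\Sigma\tilde\phi}-1.
\]
Then $|\tilde\phi|\le2\eta$ and $|R|\le e^{2n\eta}-1$. With $Z_*=\max_jZ^{(j)}$, we have
\[
\Bigl|e^{\Sigma\tilde\phi}-1-\sum_{k=1}^{k_*}S_k\Bigr|\le K_\eta\,Z_*^{k_*+1}.
\]
Where $Z_*\le\eta$ this is Taylor's formula, and elsewhere each term obeys the bound separately. It follows that $|R|$ is at most $e^{(k_*+1)\beta u}$ times a function in $H^2$. Use this bound for $u\le0$ and the boundedness of $R$ for $u>0$. Since $2(k_*+1)\beta>1$, we get $R\in L^2(\mu_e)$.

On the other hand, for almost every $y$ we have $\tilde\phi=\phi_1+O(e^{2\beta u})$ as $u\to-\infty$. Since $2\beta\le1$ and $g\ne0$,
\begin{equation}\label{eq:infinite}
\int\psi(\tilde\phi)\,\diff\mu_e=\infty.
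\end{equation}

\paragraph{\mdseries\itshape Step 4: the correction.}
Let $\tilde\nu=e^{\Sigma\tilde\phi}\mu$, which lies between $\mu/2$ and $2\mu$ for small $\eta$. For $\eps\ge0$ and real potentials $\chi\in L^2(\mu_e)$, put
\[
\Psi_\eps(\chi)=\frac1n\int\rho(\Sigma\chi)\,\diff\tilde\nu+\int\Bigl(R\chi+\frac\eps2\chi^2\Bigr)\diff\mu_e.
\]
If $|R|\le\delta$, then $|R\chi|\le\delta\,\psi(\chi)+R^2/\delta$. In view of~\eqref{eq:coercive} and $\psi\le3\rho$, we can fix $\delta$, and then $\eta$, so small that
\begin{equation}\label{eq:lower}
\Psi_\eps(\chi)\ge\frac1{2n}\int\rho(\Sigma\chi)\,\diff\tilde\nu+\frac\eps2\int\chi^2\,\diff\mu_e-K.
\end{equation}

For $\eps>0$, the functional $\Psi_\eps$ is convex, lower semi-continuous and coercive, so it has a minimizer $\chi_\eps$. Since $\Psi_\eps(\chi_\eps)\le\Psi_\eps(0)=0$, the quantities
\begin{equation}\label{eq:bounded}
\int\rho(\Sigma\chi_\eps)\,\diff\mu,\qquad\int\psi(\chi_\eps)\,\diff\mu_e,\qquad\eps\int\chi_\eps^2\,\diff\mu_e
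\end{equation}
are bounded uniformly in $\eps$, by~\eqref{eq:lower} and~\eqref{eq:coercive}. In particular, $e^{\Sigma\chi_\eps}$ is integrable on sets of finite measure. We may thus differentiate $\Psi_\eps$ at $\chi_\eps$ in the direction of any bounded, compactly supported potential. By symmetry, the result is
\begin{equation}\label{eq:EL}
\E_0\,e^{\Sigma(\tilde\phi+\chi_\eps)}=1-\eps\chi_\eps.
\end{equation}

As $\eps\downarrow0$, we have $\Psi_0(\chi_\eps)\to\inf\Psi_0$, and the infimum is finite by~\eqref{eq:lower}. The identity
\[
\Psi_0(\chi)+\Psi_0(\chi')-2\Psi_0\Bigl(\frac{\chi+\chi'}2\Bigr)=\frac1n\int\bigl(e^{\Sigma\chi/2}-e^{\Sigma\chi'/2}\bigr)^2\diff\tilde\nu
\]
then shows that $e^{\Sigma\chi_\eps}$ converges in $L^1$ on every set of finite $\mu$-measure. Along a sequence $\eps\downarrow0$, the functions $\Sigma\chi_\eps$ therefore converge almost everywhere in $[-\infty,\infty)$. The limit is finite almost everywhere, by~\eqref{eq:bounded} and Fatou's lemma. By ($*$), along the same sequence, $\chi_\eps$ converges almost everywhere to a potential $\chi$. By Fatou's lemma again, $\int\psi(\chi)\,\diff\mu_e$ and $\int\rho(\Sigma\chi)\,\diff\mu$ are finite.

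Put $\phi=\tilde\phi+\chi$ and $\nu=e^{\Sigma\phi}\mu^\gamma$. By~\eqref{eq:bounded}, $\eps\chi_\eps\to0$ in $L^2(\mu_e)$. Passing to the limit in~\eqref{eq:EL} gives~\eqref{eq:margin}, which is (M1). Since $\tilde\phi$ is bounded and $|t|\le1+\psi(t)$, condition (M2) holds. Moreover,
\[
\int_{U_h}\rho(\Sigma\phi)\,\diff\mu^\gamma\le\nu(U_h)+\int_{U_h}|\Sigma\phi|\,\diff\mu^\gamma\le K(1+e^{-h}),
\]
which is (M3). Finally, $\chi\ne-\tilde\phi$ by~\eqref{eq:infinite}. So $\phi$ does not vanish almost everywhere, and by ($*$) neither does $\Sigma\phi$. Hence $\nu\ne\mu^\gamma$.\qed

\end{document}
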